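# Cardinality constraints in unclean data-graphs: a Lorentzian dichotomy in the presence of unconstrained values

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic unclean data-graph consists of a prior over clean data-graphs, a noise process and one noisy observation. Abriola, Cifuentes, Martínez, Pardal and Pin introduced this model and examined several priors defined by cardinality constraints. We determine which such constraints allow approximate query answering.

Fix any finite set of hard or soft constraints, each weighting the joint counts of a tuple of data values. Suppose that they are applied to disjoint tuples, that a value may be left unconstrained (with a flat prior on its count), and that nodes are corrupted independently. If every constraint is *dually Lorentzian*, an explicit condition made of an exchange axiom and an eigenvalue bound, then the posterior can be approximately sampled in polynomial time. Otherwise it is NP-hard to estimate the probability of a single fact within some constant additive error. Thus the Lorentzian property, which underlies recent algorithms for counting common bases of matroids, is also necessary in this setting unless NP = RP.

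We obtain corresponding dichotomies for overlapping tuples and, when three basic degree constraints are available, for priors on node degrees under edge deletions or insertions.

## 1 Introduction

Much of what is known in advance about a database concerns how often things occur. A category has a quota, two roles are filled equally often, or a few values are far more popular than the rest. When the stored data is noisy, this knowledge should affect the confidence placed in a query answer.

Abriola et al. [1] model such situations by probabilistic unclean data-graphs (PUDGs). They prove that exact probabilistic query answering (PQA) is PP-hard, and they look for restrictions that are tractable without being trivial. For noise on data values they consider three cardinality priors. Finding the most likely clean graph is easy if the values are distinct or their counts are prescribed, and NP-hard if the prior prefers few distinct values. They do not treat query answering under these priors, and they leave a fuller analysis of constraints open.

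We classify approximate PQA for arbitrary constraints on joint counts. Our contributions are the following.

- **A dichotomy for noise on data values (Theorem 2).** Take any finite set of constraints, applied to disjoint tuples of values, under independent noise. Assume that unconstrained values are allowed, or more generally that one constraint is *diffuse* (Definition 1). If all constraints are dually Lorentzian, every polynomial-time query can be approximated to any additive accuracy. Otherwise even atomic queries are NP-hard to approximate.
- **An explicit criterion (Lemma 1 and Example 1).** A hard constraint passes exactly when its allowed count vectors are the integer points of an integral generalized polymatroid. Soft constraints have sharp thresholds. For instance, the joint presence of two values that each occur at most once may be favoured by a factor of 2, and no more.
- **A dichotomy for overlapping constraints (Theorem 6).** If tuples may overlap freely, the other assumptions being unchanged, only products of log-concave constraints on single values remain tractable.
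- **A dichotomy for noise on edges (Theorem 7).** We classify priors on labelled in- and out-degrees under independent deletions or insertions, assuming that three basic degree constraints are available.

The main new point is that *every* failure of the Lorentzian condition, however small, causes hardness. The positive halves reduce to a sampling theorem for which we claim no novelty (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 treats Node-Update PUDGs, and Section 5 treats Subset and Superset PUDGs. Section 6 concludes. The Appendix proves the sampling theorem in the form we need.

## 2 Related Work

PUDGs adapt the probabilistic unclean databases of De Sa et al. [9] to data-graphs queried in GXPath [13]. With hard constraints on single values, deciding whether a clean graph exists is a general factor problem. Cornuéjols [8] solved it when the allowed sets have no gap longer than one. Our boundary is different: parity constraints are easy for that problem and hard for ours.

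Prescribed counts lead to the permanent, which Jerrum, Sinclair and Vigoda [11] showed how to approximate. Dirichlet priors lead to the posterior of a topic model. For that model Sontag and Roy [18] proved that sampling is NP-hard in one restricted setting. Both families are constraints of arity one in our terms.

Strong log-concavity is due to Gurvits [10]. The homogeneous theory was developed by Anari, Liu, Oveis Gharan and Vinzant [2, 3] and by Brändén and Huh [5]. Ross, Süss and Wannerer [16] introduced dually Lorentzian polynomials, and we use an inhomogeneous version of their notion.

The closest algorithmic results are the approximation schemes for common bases of two matroids or polymatroids, by Chen and Liu [7] and by OpenAI [15]. The ideas in our Appendix come from that line of work: relax the intersection by a penalty, tune external fields, and transport mass by splitting one pair of elements at a time.

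On the negative side, Cai, Liu and Lu [6] proved inapproximability in the ordered phases of the six-vertex model, a family of constraints of arity four. Reducing from Max-Cut through a gadget with two phases is a standard scheme, used for example by Sly [17]. We build such a gadget from an arbitrary constraint that violates the Lorentzian condition.

## 3 Definitions

For $k\in\mathbb N^r$, write $|k|=\sum_i k_i$, $k!=\prod_i k_i!$ and $x^k=\prod_i x_i^{k_i}$. The unit vectors are $e_1,\dots,e_r$, and $e_0=0$. Logarithms are natural.

### 3.1 Cardinality priors

A *data-graph* has a finite node set $V$, directed edges labelled from a fixed finite alphabet, and a map $D$ assigning a data value to each node. A *PUDG* consists of a prior $\mathcal I$, a noise process $\mathcal R$ and an observation $G'$. The posterior probability of $G$ is proportional to $\mathcal I(G)\,\mathcal R(G)(G')$. In a *Node-Update* PUDG the noise changes only $D$. In a *Subset* PUDG it only deletes, and in a *Superset* PUDG it only inserts.

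**Definition 1.** A *law* of arity $r$ is a function $p:\mathbb N^r\to\mathbb Q_{\ge0}$ such that $p(k)$ is computable in time polynomial in $r+|k|$. We set $p=0$ outside $\mathbb N^r$. A unary law $q$ is *diffuse* if $q(k)^{1/k}$ converges to a positive real number.

Hard constraints are the laws with values in $\{0,1\}$. The *flat law* $q\equiv1$ describes an unconstrained value. It is diffuse, as are geometric laws and power laws.

Fix a finite set $\Gamma$ of laws.

> **Problem:** PQA($\Gamma$)
>
> **Input:** An observed data-graph with $N$ nodes; a finite set $C$ of data values, partitioned into tuples called *blocks*; a law from $\Gamma$ of matching arity for each block; rational likelihoods $w(v,c)\in[0,1]$; a query.
>
> **Output:** The posterior probability of the query.

Let $p(n)$, for $n\in\mathbb N^C$, be the product of the laws of the blocks. The prior draws a histogram $n$ with $|n|=N$, with probability proportional to $p(n)$. It then draws $D$ uniformly among the $N!/n!$ assignments with that histogram. The prior with prescribed counts in [1] is the case where $p$ is a point mass.

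Noise acts independently on the nodes. The number $w(v,c)$ is the probability of the observation at $v$ when its clean value is $c$. We call $c$ a *candidate* of $v$ if $w(v,c)>0$.

Writing $n_D$ for the histogram of $D$, the posterior is $\mathrm{wt}(D)/Z$, where

$$\mathrm{wt}(D)=n_D!\;p(n_D)\prod_{v\in V}w(v,D(v)),\qquad Z=\sum_D \mathrm{wt}(D).$$

We assume $Z>0$ whenever we speak of the posterior.

**Definition 2.** The problem is *approximable* if randomized algorithms, running in time polynomial in the input size and $1/\varepsilon$, can do both of the following:

- sample the posterior within total variation distance $\varepsilon$;
- estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.

It is *inapproximable* if, for some constant $\gamma>0$, both of the following are NP-hard under Turing reductions:

- estimating $Z$ within a factor $e^{\gamma N}$;
- estimating the posterior probability of a fact $D(v)=c$ within additive error $\gamma$.

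A sampler gives additive estimates for every polynomial-time query. This includes Global and Existential PQA for Reg-GXPath, as defined in [1]. Unless NP = RP, no problem is both approximable and inapproximable.

### 3.2 Lorentzian polynomials

A nonnegative sequence $(a_k)$ is *log-concave* if its support is an interval and $a_k^2\ge a_{k-1}a_{k+1}$.

A set $J\subseteq\mathbb Z^s$ is *M-convex* if it has the following exchange property. Whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ such that $\alpha-e_i+e_j$ and $\beta+e_i-e_j$ lie in $J$. The set $J$ is *M$^\natural$-convex* if $\{(k,-|k|):k\in J\}$ is M-convex. Such sets are the sets of integer points of integral generalized polymatroids [14].

A homogeneous polynomial with nonnegative coefficients is *Lorentzian* if its support is M-convex and each of its partial derivatives of degree two has a Hessian with at most one positive eigenvalue [5, Theorem 2.25]. We include the zero polynomial. We use five known facts.

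- **(L1)** The class is closed under limits, products, nonnegative linear substitutions and derivatives in nonnegative directions. Its nonzero members are log-concave on the positive orthant. The coefficients of a bivariate member form a log-concave sequence [5, Section 2].
- **(L2)** The class is closed under *polarization*. If $x$ has degree at most $d$, this replaces $x^j$ by the $j$th elementary symmetric polynomial in $d$ new variables, divided by $\binom dj$ [5, Proposition 3.1].
- **(L3)** For one variable $x$ and a log-concave sequence $(a_j)$, the class is closed under $x^j\mapsto a_jx^j$. This is [5, Theorem 3.2], applied with the Lorentzian symbol $\sum_j\binom dj a_jx^ju^{d-j}$.
- **(L4)** Call a polynomial *decomposable* if it is a sum of two nonzero polynomials in disjoint sets of variables. In the definition above, M-convexity may be replaced by the requirement that no partial derivative of degree at least two, including the polynomial itself, is decomposable ([3, Theorem 3.2] with [5, Theorem 2.30]).
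- **(L5)** The polynomial $\sum_{|j|=k}\omega(j)x^j/j!$ is Lorentzian if $\omega$ is the indicator of an M-convex set. It is also Lorentzian if $\omega(j)=\prod_A a_A(\sum_{i\in A}j_i)$, where the sets $A$ form a laminar family and each $a_A$ is log-concave ([5, Theorems 3.10 and 3.14] with [14, Section 6.3]).

### 3.3 Dually Lorentzian laws

For an array $c:\mathbb N^s\to\mathbb R_{\ge0}$, define

$$T_kc=\sum_{|j|\le k}c(j)\,\frac{x^j}{j!}\,\frac{x_0^{\,k-|j|}}{(k-|j|)!}.$$

Call $c$ a *Lorentzian array* if every $T_kc$ is Lorentzian. Each nonzero partial derivative of $T_kc$ has the form $T_{k'}c'$, where $c'=c(j+\cdot)$ is a shift of $c$. Hence $c$ is Lorentzian exactly when its support is M$^\natural$-convex and every matrix $\big(c(j+e_a+e_b)\big)_{0\le a,b\le s}$ has at most one positive eigenvalue.

**Definition 3.** A law $p$ of arity $r$ is *dually Lorentzian* if the array $j\mapsto p(d-j)$ is Lorentzian for every $d\in\mathbb N^r$. Equivalently:

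- **(D1)** the support of $p$ is M$^\natural$-convex, and
- **(D2)** for every $d\in\mathbb N^r$, the matrix $\big(p(d-e_a-e_b)\big)_{0\le a,b\le r}$ has at most one positive eigenvalue.

For a law of finite support, this is a finite test.

**Example 1.**

1. A unary law passes exactly when it is log-concave. The flat law passes, and $(k+1)^{-s}$ fails for every integer $s\geq1$.
2. By (L5), a hard constraint passes exactly when (D1) holds. The constraint $k_1+k_2\le K$ passes. The constraints $k_1=k_2$, $k_1\le k_2$ and $k_1k_2=0$ fail.
3. Arrange the values in a taxonomy and give the total count of each category a log-concave weight. The product of these weights passes, by (L5).
4. Let $p$ have support $\{0,1\}^2$, with $p(1,1)=\beta$ and the other three values equal to 1. Only the matrix at $d=(1,1)$ can violate (D2). The law passes exactly when $\beta\le2$.

A polynomial with nonnegative coefficients is *strongly log-concave* if it and all its partial derivatives are either zero or log-concave on the positive orthant. Products in disjoint variables preserve this property. The next lemma connects our hardness proof to our algorithm.

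**Lemma 1.** *An array $c$ of finite support is Lorentzian if and only if $\Phi=\sum_jc(j)x^j/j!$ is strongly log-concave. In that case every homogeneous component of $\Phi$ is Lorentzian.*

*Proof.* Suppose that $c$ is Lorentzian. Evaluating $k!\,T_kc$ at $x_0=1$ and $x/k$ gives functions that converge to $\Phi(x)$ as $k\to\infty$. By (L1), $\Phi$ is zero or log-concave. The same argument applies to the shifts of $c$, which give the derivatives of $\Phi$. Setting $x_0=0$ in $T_kc$ gives the last assertion.

For the converse we use (L4). Since derivatives correspond to shifts, it suffices to prove two claims about a nonzero log-concave $\Phi$.

*The Hessian of $T_2c$ has at most one positive eigenvalue.* This Hessian is the limit, as $x\to0$ in the positive orthant, of

$$\begin{pmatrix}\Phi&\nabla\Phi^{\mathsf T}\\ \nabla\Phi&\nabla^2\Phi\end{pmatrix}.$$

The Schur complement of the corner entry is $\Phi\,\nabla^2\log\Phi$, which is negative semidefinite. The claim follows.

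*For $k\ge2$, the polynomial $T_kc$ is not decomposable.* Suppose that $T_kc=P+Q$, with $P$ and $Q$ nonzero and in disjoint variables. We may assume that $x_0$ does not occur in $P$. Let $X$ be the set of variables of $P$.

Every monomial of $\Phi$ that involves $X$ either belongs to $P$ and has degree $k$, or has degree at least $k+1$. Let $\mu$ be the least degree of a monomial of $\Phi$ that avoids $X$. Since $Q\ne0$, we have $\mu\le k$.

- If $\mu=0$, set the variables in $X$ to $t$ and let the others tend to 0.
- If $\mu\ge1$, set the variables in $X$ to $\epsilon^\mu t$ and the others to $\epsilon^k$. Divide by $\epsilon^{k\mu}$ and let $\epsilon\to0$. Monomials of degree at least $k+1$ contribute $O(\epsilon^\mu)$ and disappear.

In both cases the limit is a polynomial $\alpha+\beta t^k+O(t^{k+1})$ with $\alpha,\beta>0$, and it is log-concave for $t>0$. But its logarithm has positive second derivative for small $t>0$, a contradiction. ∎

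For a law $p$, put

$$\Phi_d(x)=\sum_{j\le d}p(d-j)\frac{x^j}{j!}.$$

We have $\partial_i\Phi_d=\Phi_{d-e_i}$. By Lemma 1, therefore, *$p$ is dually Lorentzian if and only if every nonzero $\Phi_d$ is log-concave on the positive orthant.*

## 4 PQA for Node-Update PUDGs

**Theorem 2.** *Let $\Gamma$ be a finite set of laws that contains a diffuse law.*

1. *If every law in $\Gamma$ is dually Lorentzian, then PQA($\Gamma$) is approximable.*
2. *Otherwise PQA($\Gamma$) is inapproximable. This holds even when each node has at most four candidates and each value is a candidate of boundedly many nodes.*

### 4.1 Intractable laws

The idea is that two diffuse values sharing many nodes behave like a real variable $t\in[0,1]$. A law that is not dually Lorentzian supplies a convex potential, which pushes $t$ towards 0 or 1.

*Proof of Theorem 2(2).* We reduce from Max-Cut in cubic graphs. There is an $\eta_0>0$ such that it is NP-hard to estimate the maximum cut of an $n$-vertex cubic graph within additive error $\eta_0n$ [4].

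**Constants.** Let $q\in\Gamma$ be diffuse, with $q(k)^{1/k}\to\rho$. Fix $k_0$ such that $q(k)>0$ for all $k\ge k_0$.

Let $p\in\Gamma$, of arity $r$, fail to be dually Lorentzian. Then some nonzero $\Phi_d$ is not log-concave, so the Hessian of $\log\Phi_d$ has a positive direction at some positive point. Hence there are positive rational vectors $a,b$ such that

$$\psi_0(t)=\log\Phi_d\big(ta+(1-t)b\big)$$

satisfies $\psi_0''>0$ on $[0,1]$. Put $\psi(t)=\psi_0(t)+\psi_0(1-t)$, and fix an integer $A$ with $A\psi''\ge2$ on $[0,1]$.

We will choose integers $\kappa,M$ and a rational $\tau>0$ that depend only on $\Gamma$. Let $L=\kappa M$.

**Construction.** For each vertex $u$ of the cubic graph, create two values $h_u,h'_u$, each forming a block with law $q$. We say that a node has *field* $\alpha t_u+\beta(1-t_u)$ if it has $h_u$ and $h'_u$ as candidates, with likelihoods $\tau\alpha$ and $\tau\beta$. For now $t_u$ is a formal variable. Fields for different vertices may be added.

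Create the following nodes and blocks.

1. For each $u$, create $L$ nodes with candidates $h_u,h'_u$. Also create $k_0$ nodes with sole candidate $h_u$ and $k_0$ nodes with sole candidate $h'_u$. All these likelihoods are 1.
2. For each $u$, create $2AM$ blocks with law $p$. For each $i\le r$, such a block has $d_i$ private nodes, which have its $i$th value as a candidate with likelihood 1. In half of the blocks these nodes also have field $a_it_u+b_i(1-t_u)$. In the other half they have field $b_it_u+a_i(1-t_u)$.
3. For each edge $uv$, create $M$ nodes with field $(1+t_u)+(1+t_v)$ and $M$ nodes with field $(2-t_u)+(2-t_v)$.

There are $N=\Theta(n)$ nodes, and the bounds on candidates hold. Multiplying all likelihoods by one constant puts them in $[0,1]$ and changes $Z$ by a known factor, so we ignore this normalization.

**The weight of a pair of values.** At most $B=(2A|d|+6)M$ nodes have a field involving $u$. Suppose that $j$ of them take $h_u$ and $j'$ of them take $h'_u$. Put $J=j+k_0$ and $J'=j'+k_0$. Summing over the nodes of item 1, and including the factors $\tau$, gives

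$$R(j,j')=\tau^{j+j'}\sum_{i=0}^L\binom Li (i+J)!\,(L-i+J')!\;q(i+J)\,q(L-i+J').$$

By the beta integral and the binomial theorem,

$$\sum_{i=0}^L\binom Li (i+J)!\,(L-i+J')!=(L+J+J'+1)!\int_0^1t^J(1-t)^{J'}dt.$$

Let $\omega$ be the maximum of $|\log q(k)-k\log\rho|$ over $k_0\le k\le L+B+k_0$. For fixed $\kappa$ we have $\omega=o(M)$. Moreover,

$$1\le\frac{(L+J+J'+1)!}{(L+2k_0+1)!\;L^{j+j'}}\le \exp\frac{B(B+2k_0+1)}{L}.$$

Choose $\tau$ with $|\log(\tau\rho L)|\le1/B$. Then, uniformly in $j$ and $j'$,

$$R(j,j')=R_0\,e^{\pm E}\int_0^1t^{j}(1-t)^{j'}\,\big(t(1-t)\big)^{k_0}dt. \tag{1}$$

Here $e^{\pm E}$ denotes a factor in $[e^{-E},e^E]$, and

$$R_0=\rho^{L+2k_0}(L+2k_0+1)!,\qquad E=2\omega+1+\frac{B(B+2k_0+1)}L.$$

Taking first $\kappa$ and then $M$ large makes $E/M$ as small as we wish.

**The total weight.** All terms of $Z$ are nonnegative, so we may apply (1) to each of them and sum under the integral. A node of item 3 contributes its field. A block of item 2, with vector of fields $z$, contributes

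$$\sum_{j\le d}\ \prod_i\binom{d_i}{j_i}\,(d-j)!\;p(d-j)\,z^j=d!\,\Phi_d(z), \tag{2}$$

where $j_i$ counts the private nodes of index $i$ that take a value outside the block. Consequently

$$Z=\big(R_0\,d!^{\,2AM}\big)^n\,e^{\pm En}\int_{[0,1]^n}e^{M\Psi(t)}\prod_u\big(t_u(1-t_u)\big)^{k_0}\,dt,$$

where

$$\Psi(t)=A\sum_u\psi(t_u)+\sum_{uv}\log\big((2+t_u+t_v)(4-t_u-t_v)\big).$$

Each edge term has second derivative at least $-1/2$ in $t_u$. Thus $\partial_u^2\Psi\ge2-3/2>0$, and $\Psi$ attains its maximum $\Psi^*$ at a point of $\{0,1\}^n$. At such a point a cut edge contributes $\log9$ and an uncut edge contributes $\log8$. Since $\psi(0)=\psi(1)$,

$$\Psi^*=nA\psi(0)+\tfrac{3n}2\log8+\mathrm{maxcut}\cdot\log\tfrac98.$$

The integral is at most $e^{M\Psi^*}$. For a lower bound, keep each $t_u$ at distance between $1/(2M)$ and $1/M$ from its value at an optimal corner. The partial derivatives of $\Psi$ are bounded independently of $n$, $M$ and $\kappa$. So the integral is at least $e^{M\Psi^*-O(n\log M)}$.

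Hence, for any $\eta>0$, the constants can be chosen so that

$$\Big|\tfrac1M\log Z-c_0n-\mathrm{maxcut}\cdot\log\tfrac98\Big|\le\eta n,$$

where $c_0$ does not depend on the graph. Take $\eta=\frac13\eta_0\log\frac98$, and build a rational number within $\eta$ of $c_0$ into the reduction. Since $N=\Theta(n)$, estimating $\log Z$ within $\gamma_0N$ is NP-hard for some $\gamma_0>0$.

**Single facts.** Suppose that we can estimate the probabilities of facts within $\gamma\le1/16$. Process the nodes in order. At each node choose the candidate with the largest estimate, and condition on it by setting the other likelihoods of that node to zero.

The chosen candidate has probability at least $1/4-2\gamma\ge1/8$, so its estimate is correct within a factor $e^{16\gamma}$. The number $Z$ equals the weight of the final assignment divided by the product of the $N$ conditional probabilities. We therefore obtain $\log Z$ within $16\gamma N$, which is NP-hard when $16\gamma\le\gamma_0$. ∎

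### 4.2 Tractable laws

If a set is partitioned into pairs, a *transversal* is a subset with exactly one element from each pair. The following theorem is a weighted form of the algorithms for common bases [7, 15].

**Theorem 3.** *Let $\Omega$ be partitioned into $m$ pairs. Let $F$ be a weight on the $m$-subsets of $\Omega$ such that $\sum_SF(S)x^S$ is Lorentzian. Suppose that we are given a set of positive weight, and an oracle for $F$ with rational values of bit length at most $\ell$.*

*In time polynomial in $m$, $\ell$ and $1/\varepsilon$, one can estimate the total weight of the transversals within a factor $1\pm\varepsilon$, with probability at least $3/4$. If this total is positive, one can also sample a transversal proportionally to $F$, within total variation distance $\varepsilon$.*

*Proof.* See the Appendix. ∎

The algorithm for PQA needs neither a diffuse law nor bounded arity.

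**Proposition 4.** *PQA is approximable for priors given by any dually Lorentzian law $p$ on all of $C$, provided that $p$ can be evaluated in polynomial time and a histogram of total $N$ and positive weight is supplied.*

*Proof.* Take a pair $\{x_{v,c},y_{v,c}\}$ for each node $v$ and value $c$, so that $m=N|C|$. Let $d=(N,\dots,N)$. By Lemma 1, the homogeneous component of $\Phi_d$ of degree $m-N$ is Lorentzian. For each $c$, polarize its $c$th variable into the $N$ variables $y_{v,c}$. Call the result $Q(y)$.

Consider a monomial of $Q$ that omits $n_c$ of the variables $y_{v,c}$, for each $c$. Its coefficient is

$$p(n)\prod_c\frac1{(N-n_c)!\binom N{n_c}}=\frac{n!\,p(n)}{N!^{\,|C|}}.$$

By (L1) and (L2), the multiaffine polynomial

$$N!^{\,|C|}\;Q(y)\prod_v\sum_cw(v,c)\,x_{v,c}$$

is Lorentzian of degree $m$. A transversal of positive weight contains exactly one variable $x_{v,D(v)}$ for each $v$, and its weight is $\mathrm{wt}(D)$.

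The supplied histogram gives a monomial of $Q$. Together with any candidate for each node, it gives a starting set of positive weight. If some node has no candidate, then $Z=0$. Now apply Theorem 3. ∎

*Proof of Theorem 2(1).* The polynomial $\Phi_d$ of the product law is the product of the corresponding polynomials of the blocks. It is therefore zero or log-concave, so the product law is dually Lorentzian.

The arities are bounded, so we can list the totals up to $N$ that each block allows. Dynamic programming then finds a histogram of total $N$ and positive weight, if one exists. Apply Proposition 4. ∎

The positive core fragment of GXPath used in [1] has no negation or complement, and applies the Kleene star only to edge labels and their inverses. For this fragment we also obtain relative error.

**Corollary 5.** *Under the hypotheses of Theorem 2(1) or Proposition 4, the probability that a fixed positive core expression holds at a given node has a fully polynomial randomized approximation scheme.*

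*Proof.* The edge relations and their transitive closures do not depend on $D$. Over these relations, the expression unfolds into a fixed existential positive formula whose remaining atoms are data tests and data comparisons. The event is thus a union of polynomially many events, each fixing the values of boundedly many nodes.

Each of these events is imposed by setting likelihoods to zero. We can therefore estimate its weight and sample from it. The estimator for unions of Karp, Luby and Madras [12] completes the proof. ∎

### 4.3 Overlapping constraints

Now allow the laws of $\Gamma$ to be applied to arbitrary tuples of distinct values. Different tuples may overlap or coincide, and $p(n)$ is the product of all the applied laws.

**Theorem 6.** *Let $\Gamma$ be finite and contain a diffuse law. With overlapping tuples, PQA is approximable if every law in $\Gamma$ is a product of unary log-concave laws. Otherwise it is inapproximable.*

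*Proof.* Pointwise products of log-concave sequences are log-concave. So the first claim follows from Proposition 4, with the same dynamic program as before.

For the second claim, a fixed product of overlapping constraints is a law on one larger block. By Theorem 2, we may assume that all such laws are dually Lorentzian. We show that every nonzero $p\in\Gamma$ then factors.

Fix a coordinate $a$, and write the arguments of $p$ as $(u,v)$, where $u$ is that coordinate. For $s\ge1$, consider the law

$$p_s(u,v,v')=p(u,v)^s\,p(u,v')^s.$$

Let $(u,v)$ and $(u',v')$ lie in the support of $p$, with $u\ne u'$. Apply the exchange property of $p_1$ to $(u,v,v)$ and $(u',v',v')$. It moves $u$ one step towards $u'$ and changes at most one other coordinate. One copy of $v$ is unchanged, so the same step is possible in the support of $p$ with $v$ fixed. Since $a$ was arbitrary, the support of $p$ is a product of intervals.

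Now take $b\ne a$, and take $d$ such that $d$ and $d-e_a-e_b$ lie in the support. Put

$$\theta=\frac{p(d)\,p(d-e_a-e_b)}{p(d-e_a)\,p(d-e_b)}.$$

Consider the matrix (D2) of $p_s$ at the point whose two copies both equal $d$. Restrict it to the indices $0,a,b,b'$, where $b'$ is the second copy of $b$. Scale rows and columns so that row 0 consists of ones, and let $K$ be the remaining $3\times3$ block.

The matrix $K$ has nonnegative diagonal, $K_{ab}=K_{ab'}=\theta^s$ and $K_{bb'}=1$. Taking a Schur complement, (D2) gives $z^{\mathsf T}Kz\le(\sum_i z_i)^2$ for all $z$. The vectors $(1,1,0)$ and $(-2,1,1)$ yield

$$\tfrac14\le\theta^s\le2.$$

This holds for all $s$, so $\theta=1$. All mixed second differences of $\log p$ therefore vanish on its support, and $p$ is a product of unary laws. These are log-concave by (D2). ∎

## 5 PQA for Subset and Superset PUDGs

We now fix the nodes and their data values, and let the edges be uncertain. Let $r$ be the number of edge labels. A *degree law* is a law $f(k,l)$ of arity $2r$, where $k$ and $l$ count the incoming and outgoing edges of each label.

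Each node $v$ carries a law $f_v$ from a fixed finite set $\Delta$. The prior is proportional to $\prod_vf_v(\mathrm{in}(v),\mathrm{out}(v))$. Each possible edge $e$ is deleted or inserted independently, with rational probabilities that depend on $e$ and are part of the input.

Let $w_e(1)$ and $w_e(0)$ be the likelihoods of the observation at $e$ when $e$ is present in, or absent from, the clean graph. Then

$$\mathrm{wt}(G)=\prod_vf_v(\mathrm{in}(v),\mathrm{out}(v))\prod_{e\in G}w_e(1)\prod_{e\notin G}w_e(0).$$

Definition 2 applies with this weight, a fact now being the presence of an edge.

**Definition 4.** A degree law $f$ is *admissible* if, for every $d\in\mathbb N^r$, the array

$$c_d(j,l)=\frac{f(d-j,l)}{(d-j)!}\qquad(\text{zero unless }j\le d)$$

is Lorentzian. A degree law is

- a *source law* if $f(0,l)$ is the indicator of $|l|=1$;
- a *sink law* if $f(k,0)$ is the indicator of $|k|=1$;
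- a *hub law* if $f(ke_1,0)=k!\,q(k)$ for some diffuse $q$.

Admissibility allows in-degrees and out-degrees to interact. For example, with one label, the constraint that they are equal is admissible by (L5).

**Theorem 7.** *If every law in $\Delta$ is admissible, PQA is approximable. If $\Delta$ contains a source law, a sink law, a hub law and an inadmissible law, PQA is inapproximable, both for Subset PUDGs and for Superset PUDGs.*

*Proof.* Consider a node with $d_a$ possible incoming edges and $d'_a$ possible outgoing edges of label $a$. Call these edges its *ports*, and define the *port polynomial*

$$P=\sum_{X,Y}f(d-\#X,\ \#Y)\;x^Xy^Y.$$

Here $X$ is the set of absent incoming edges, $Y$ is the set of present outgoing edges, and $\#$ counts edges by label.

We claim that $f$ is admissible exactly when all its port polynomials are strongly log-concave. Let $c_P$ be the coefficient array of $P$.

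Suppose that $f$ is admissible. In $T_kc_d$, polarize each $x_a$ into $d_a$ variables and replace each $y_a$ by a sum of $d'_a$ variables. Then delete the monomials in which one of the latter variables is repeated. The result is $T_kc_P/d!$, which is Lorentzian by (L1)–(L3).

Conversely, in $T_kc_P$ set the incoming variables of label $a$ to $x_a$ and the outgoing ones to $y_a/d'_a$. As all $d'_a\to\infty$, the result converges to $d!\,T_kc_d$. The claim now follows from (L1) and Lemma 1.

**The algorithm.** For each possible edge $e$, pair the variable $x_e$ at its head with the variable $y_e$ at its tail. Let $m$ be the number of pairs. Multiply the port polynomials of all nodes and take the homogeneous component of degree $m$. Finally, scale $x_e$ by $w_e(0)$ and $y_e$ by $w_e(1)$.

The result is Lorentzian by Lemma 1 and (L1). Its transversals are the graphs $G$, with weights $\mathrm{wt}(G)$. To find a starting set, list the degrees of the monomials available at each node after scaling, and use dynamic programming to reach total degree $m$. Theorem 3 applies.

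**Hardness.** If $f$ is inadmissible, some nonzero derivative $P'$ of one of its port polynomials is not log-concave. The proof in Section 4.1 used the blocks only through (2), so it suffices to realize $P'$ in place of $d!\,\Phi_d$.

The values $h_u,h'_u$ become nodes with the hub law. The nodes of items 1 and 3 become sources, whose candidates are represented by possible outgoing edges with the first label. Each block is replaced by a node $z$ with law $f$, whose ports are treated as follows.

- A differentiated incoming port gets no edge.
- Any other incoming port gets a new source. This source has a field and a possible edge to $z$.
- A differentiated outgoing port gets a new sink, whose only possible incoming edge comes from $z$.
- Any other outgoing port gets a new sink with two possible incoming edges. One comes from $z$, and the other from a new source that also has a field.

Edges at $z$ carry the label of their port. The ratios $w_e(1)/w_e(0)$ of edges into hubs are the likelihoods of Section 4.1. All other listed edges have ratio 1, and unlisted edges have ratio 0.

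The source of a port uses its field exactly when the incoming edge is absent or the outgoing edge is present. So the gadget contributes $P'$ evaluated at the fields, as required.

Every listed edge leaves a source or enters a sink. Each source and each sink has exactly one edge in a graph of positive weight. We may therefore rescale the ratios at these nodes so that all listed ratios are below 1, or all are above 1.

- In the first case, observe the edgeless graph and use the ratios as deletion probabilities. This is a Subset PUDG.
- In the second case, observe exactly the listed edges and use the reciprocal ratios as insertion probabilities. This is a Superset PUDG.

Both choices change $Z$ by a known factor. In either model we can condition on the state of an edge by changing its observation and its noise probability. There are $O(N)$ listed edges, so the argument for single facts also carries over. ∎

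## 6 Conclusions and future work

Once a diffuse law is available, the dually Lorentzian condition determines whether cardinality priors on disjoint blocks admit approximate query answering under independent noise. The same method classifies overlapping constraints and, given source, sink and hub laws, degree constraints under edge noise. In each case an analytic condition and an algebraic one coincide: a failure of log-concavity encodes Max-Cut, and the absence of any such failure yields a Lorentzian polynomial.

We have not classified sets of laws without a diffuse member. That case contains the problem of counting perfect matchings in general graphs, through the unary law supported on $\{0,2\}$, and our reduction does not apply to it. Another open direction is to combine cardinality priors with GXPath constraints that relate the values of adjacent nodes.

## References

1. S. Abriola, S. Cifuentes, M. V. Martínez, N. Pardal, E. Pin. An epistemic approach to model uncertainty in data-graphs. arXiv:2109.14112.
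2. N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. arXiv:1811.01816.
3. N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600.
4. P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP 1999.
5. P. Brändén, J. Huh. Lorentzian polynomials. *Annals of Mathematics* 192, 2020.
6. J.-Y. Cai, T. Liu, P. Lu. Approximability of the six-vertex model. SODA 2019.
7. X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
8. G. Cornuéjols. General factors of graphs. *J. Combin. Theory B* 45, 1988.
9. C. De Sa, I. F. Ilyas, B. Kimelfeld, C. Ré, T. Rekatsinas. A formal framework for probabilistic unclean databases. ICDT 2019.
10. L. Gurvits. On multivariate Newton-like inequalities. In *Advances in Combinatorial Mathematics*, Springer, 2009.
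11. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.
12. R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.
13. L. Libkin, W. Martens, D. Vrgoč. Querying graphs with data. *J. ACM* 63, 2016.
14. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
15. OpenAI. An FPRAS for common integer polymatroid bases with binary capacities. Preprint, github.com/openai/math, 2026.
16. J. Ross, H. Süss, T. Wannerer. Dually Lorentzian polynomials. arXiv preprint, 2023.
17. A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
18. D. Sontag, D. M. Roy. Complexity of inference in latent Dirichlet allocation. NIPS 2011.

## 7 Appendix

We prove Theorem 3, following the ideas credited in Section 2. We identify a multiaffine polynomial with its coefficient function on sets, and write $B+a$ for $B\cup\{a\}$.

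**Lemma 8.** *Let $H$ be a multiaffine Lorentzian polynomial of degree $n+1$, on $n$ pairs and two further elements $s,t$. Let $B$ range over the transversals of the pairs, and suppose that*

$$Z_s=\sum_BH(B+s)\qquad\text{and}\qquad Z_t=\sum_BH(B+t)$$

*are positive. Let $Y$ be the total weight of the sets consisting of $s$, $t$ and a transversal of all but one of the pairs.*

*For a function $g$ on $(n+1)$-sets, let $g_s$ and $g_t$ be its $H$-weighted means over the sets $B+s$ and $B+t$. Then*

$$(g_s-g_t)^2\le\frac{Z_s+Z_t+2Y}{Z_sZ_t}\ \sum_B\min_{z\in\mathbb R}\sum_{a\notin B}H(B+a)\big(g(B+a)-z\big)^2 .$$

*Proof.* By continuity we may assume that all coefficients of $H$ are positive. To see this, add $\epsilon$ times the sum of all variables to each variable and keep the multiaffine part. The result is Lorentzian by (L1) and (L3).

Write the pairs as $\{x_l,y_l\}$ and put $\delta_l=\partial_{x_l}+\partial_{y_l}$. A *prefix* $\sigma$ of length $k$ chooses one element from each of the first $k$ pairs. We construct vectors $h^\sigma$, supported on $s$, $t$ and the partners of the chosen elements. With $D_\sigma=\sum_ah^\sigma_a\partial_a$, they will satisfy

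$$D_\sigma\,\partial^\sigma\,\delta_{k+1}\cdots\delta_nH=0. \tag{3}$$

Start with $h^\emptyset=e_s/Z_s-e_t/Z_t$.

Let $\sigma$ have length $l-1$, and abbreviate $h=h^\sigma$, $x=x_l$ and $y=y_l$. Let $\langle\cdot,\cdot\rangle$ be the Hessian form of the Lorentzian quadratic $\partial^\sigma\delta_{l+1}\cdots\delta_nH$. We have $\langle e_x,e_x\rangle=\langle e_y,e_y\rangle=0$ and $c:=\langle e_x,e_y\rangle>0$. By (3),

$$\alpha:=\langle h,e_x\rangle=-\langle h,e_y\rangle.$$

Define

$$h^{\sigma x}=h-\frac\alpha c\,e_y,\qquad h^{\sigma y}=h+\frac\alpha c\,e_x .$$

Both vectors satisfy (3).

The vector $u=h+\frac\alpha c(e_x-e_y)$ is orthogonal to $e_x$ and $e_y$. The form is positive on $e_x+e_y$ and has at most one positive eigenvalue, so $\langle u,u\rangle\le0$. Since $\langle u,u\rangle=\langle h,h\rangle+2\alpha^2/c$, we obtain

$$\frac{2\alpha^2}c\le-D_\sigma^2\,\partial^\sigma\delta_{l+1}\cdots\delta_nH. \tag{4}$$

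On multiaffine polynomials, for any directional derivative $D$ and scalar $\beta$,

$$(D-\beta\partial_y)^2\partial_x+(D+\beta\partial_x)^2\partial_y=D^2(\partial_x+\partial_y).$$

By induction, summing $D_\sigma^2\partial^\sigma$ over the prefixes of length $l-1$ gives $D_\emptyset^2\,\delta_1\cdots\delta_{l-1}$. The right sides of (4) therefore sum to

$$\frac2{Z_sZ_t}\,\partial_s\partial_t\prod_{i\ne l}\delta_i\,H.$$

The left side of (4) equals $\sum H(B+a)(h^B_a)^2$, taken over the transversals $B$ extending $\sigma$, with $a$ the unchosen element of pair $l$. Summing over $\sigma$ and $l$, and adding the terms $a=s$ and $a=t$, gives

$$\sum_B\sum_{a\notin B}H(B+a)(h^B_a)^2\le\frac1{Z_s}+\frac1{Z_t}+\frac{2Y}{Z_sZ_t}. \tag{5}$$

A set $B+a$ that contains a whole pair arises from exactly two transversals, with opposite values of $h^B_a$. Also, (3) for $k=n$ says that $\sum_aH(B+a)h_a^B=0$. Hence, for arbitrary numbers $z_B$,

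$$g_s-g_t=\sum_B\sum_{a\notin B}H(B+a)\,h^B_a\,\big(g(B+a)-z_B\big).$$

The Cauchy–Schwarz inequality and (5) finish the proof. ∎

Return to the setting of Theorem 3. For an $m$-set $S\subseteq\Omega$, let $b(S)$ be the number of pairs contained in $S$. Note that $b(S)=b(\Omega\setminus S)$. For $0<\lambda\le1$, put

$$\pi(S)=F(S)\lambda^{b(S)}.$$

The *down-up walk* removes a uniformly random element of $S$, leaving a set $U$. It then moves to $U+a$ with probability proportional to $\pi(U+a)$. The walk is reversible with respect to $\pi$ and has nonnegative eigenvalues.

**Lemma 9.** *The down-up walk has spectral gap at least $\lambda^2/(10m^3)$.*

*Proof.* The weight $K(T)=\lambda^{b(T)}$ on $m$-sets is Lorentzian by (L5). It changes by a factor of at most $1/\lambda$ when one element is exchanged.

Let $\Omega'$ be a copy of $\Omega$. Put $H(S\cup T')=F(S)K(T)$ when $|S|=|T|=m$, and $H=0$ otherwise. This product is Lorentzian. Pair each element of $\Omega$ with its copy. The transversals of positive weight are then sets $S\cup(\Omega\setminus S)'$, of weight $\pi(S)$. Extend any function $g(S)$ to these larger sets by ignoring $T$.

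Let $W=\sum_S\pi(S)$. Order $\Omega$ as $a_1,\dots,a_{2m}$, and reveal membership in $S$ in this order. The law of total variance gives

$$W\operatorname{Var}(g)=\sum_{i=1}^{2m}\sum_\sigma\frac{Z_sZ_t}{Z_s+Z_t}(g_s-g_t)^2.$$

Here $\sigma$ records the first $i-1$ choices, $s=a_i$ and $t=a_i'$. The weights and means are restricted to $\sigma$, and terms with $Z_sZ_t=0$ are omitted. Apply Lemma 8 to $\partial^\sigma H$, with the partners of the elements of $\sigma$ set to zero.

A term of $Y$ has the form $F(S)K(T)$, where $S$ agrees with $\sigma$, $a_i\in S$, and $T=(\Omega\setminus S)-a_l+a_i$ for some $l$. It is at most $\pi(S)/\lambda$. Thus $Y\le2mZ_s/\lambda$.

Each transversal in Lemma 8, together with $\sigma$, has the form $U\cup T'$, where $U$ and $T$ partition $\Omega-a_i$. It has an extension of positive weight only if $|U|\in\{m-1,m\}$. If $|U|=m$, then $g$ is constant on these extensions, and the contribution is zero. If $|U|=m-1$, the extensions have weights $F(U+a)K(T)\le\pi(U+a)/\lambda$.

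For fixed $i$, each $U$ occurs at most once. Therefore

$$W\operatorname{Var}(g)\le\frac{2m}\lambda\Big(1+\frac{4m}\lambda\Big)\sum_{|U|=m-1}\min_z\sum_{a\notin U}\pi(U+a)\big(g(U+a)-z\big)^2.$$

The last sum is $mW$ times the Dirichlet form of the walk, which proves the bound. ∎

*Proof of Theorem 3.* Let $Z$ be the total weight of the transversals. Put $\eta=1/(12m)$ and $\lambda=\eta^2$. Let $k_i(S)\in\{0,1,2\}$ be the number of elements of $S$ in pair $i$. For a positive vector $u$, define

$$\pi_u(S)=F(S)\,\lambda^{b(S)}\prod_iu_i^{\,k_i(S)-1},\qquad W(u)=\sum_S\pi_u(S).$$

Transversals keep their original weights, so $W(u)\ge Z$.

Scaling variables preserves the Lorentzian property. By Lemma 9, the walk from the given starting set samples $\pi_u/W(u)$ within any distance $\delta$. It takes time polynomial in $m$, $\ell$, $\log(1/\delta)$ and the bit length of $u$.

Fix a pair $i$, and let $(P_0,P_1,P_2)$ be the distribution of $k_i$. We claim that

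$$P_0P_2\le\lambda P_1^2. \tag{6}$$

In the polynomial of $F$, scaled by $u$, identify the two variables of each pair. Apply (L3) with the sequence $(1,1,\lambda)$ to every pair other than $i$, and then identify all those other variables. The result is a bivariate Lorentzian polynomial with coefficients proportional to $(P_0,P_1,P_2/\lambda)$. These are log-concave by (L1), which proves (6).

Start with $u=(1,\dots,1)$ and repeat the following step. Estimate $P_0-P_2$ within $\eta$ for every pair. If some estimate exceeds $3\eta$, multiply the corresponding $u_i$ by $1+\eta$. Otherwise, if some estimate is below $-3\eta$, divide the corresponding $u_i$ by $1+\eta$. If neither happens, stop.

A multiplication changes $W(u)$ by the factor

$$\frac{P_0}{1+\eta}+P_1+(1+\eta)P_2\le1-\eta(P_0-P_2)+\eta^2\le1-\eta^2.$$

A division is symmetric. Initially $W\le4^m2^\ell$, and $Z>0$ implies $Z\ge2^{-\ell}$. So if $Z>0$ there are at most $(2m+2\ell)/\eta^2$ updates. If this bound is exceeded, report $Z=0$. The vector $u$ always has polynomial bit length, and polynomially many samples make all estimates correct with the required probability.

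When the procedure stops, every pair satisfies $|P_0-P_2|\le4\eta$. By (6), $\min(P_0,P_2)\le\eta$, so $P_0+P_2\le6\eta$. A sample from $\pi_u/W(u)$ is therefore a transversal with probability at least $1-6m\eta=1/2$. Rejection sampling gives the desired distribution.

To estimate $Z$, process the pairs in order. Use samples to choose an element of the current pair whose probability is at least $1/3$, and estimate this probability within a factor $1\pm\varepsilon/(4m)$. Then set the variable of its partner to zero. This preserves the Lorentzian property, and one of the samples serves as the next starting set. At the end a single transversal remains. Its weight, divided by the product of the estimated probabilities, is within a factor $1\pm\varepsilon$ of $Z$. ∎
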